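\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1.25in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\da}{DA}
\DeclareMathOperator{\env}{env}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{The cost of Rawlsian equity: almost everyone can manipulate in large uniform markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rawlsian equity gives the stronger claim to an object to the agent who ranks it lower. We show that its known conflict with strategy-proofness is nearly total. Take $n$ agents, $n$ objects, fixed tie-breaking, and independent uniformly random preferences. Under \emph{every} deterministic Rawlsian equitable rule, all but an expected share $O(1/\sqrt{\log n})$ of the agents can gain by misreporting, given the others' reports. Almost every truthful agent receives a rank of order at least $\log n$, yet all but an expected share $O(1/\sqrt K)$ can obtain one of their top $K$ objects. In large markets of this kind, every deterministic strategy-proof rule leaves a constant expected share of agents with Rawlsian envy. At worst-case profiles, strategy-proofness forces Rawlsian envy in asymptotically half of all pairs, even in expectation under lotteries, and Pareto efficiency forces it in almost all pairs. Both fractions are tight. By contrast, for $n\ge3$, Rawlsian equity is always compatible with the absence of obvious manipulations.
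\end{abstract}

\section{Introduction}

A rule that compensates the unfortunate gives everyone a reason to look unfortunate. Picture a housing office with two applicants for one apartment. The first lists it at the top of her form. The second has been turned down nine times and lists it tenth. If the office sides with the second, the first may wish she had begun her form with ten apartments that she could not get. The office would like to know whether such regrets are rare, and whether a better procedure could make them so.

\citet{eey} turn the office's principle into an axiom. An agent \emph{Rawlsian envies} another if she prefers the other's object to her own and ranks that object lower than its holder does, with equal ranks settled by a fixed tie-breaking order. An allocation without such envy is \emph{Rawlsian equitable}. They prove that Rawlsian equitable allocations always exist, and they give three-agent examples in which the axiom conflicts with strategy-proofness and with Pareto efficiency. They close by asking whether some Rawlsian equitable rules are less manipulable than others.

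A small example leaves room for hope. Stability also conflicts with strategy-proofness in two-sided matching, yet in several models of large markets only a vanishing share of participants can manipulate. Moreover, a profile can have several Rawlsian equitable allocations, and a designer might choose among them so as to punish misreports.

Our main result rules this out in the standard random market, where $n$ agents rank $n$ objects independently and uniformly. Under every deterministic Rawlsian equitable rule, the expected share of agents who can gain by a unilateral misreport tends to one (Theorem~\ref{thm:main}). The gains are large. Almost every truthful agent receives an object whose rank is at least of order $\log n$, whereas the best rank that a typical agent can reach by misreporting stays bounded as $n$ grows. The rule need not be anonymous, nonbossy, or agent-optimal.

Tolerating a little envy does not help. The share of agents who can manipulate tends to one whenever the share with Rawlsian envy tends to zero (Theorem~\ref{thm:tradeoff}). In large uniform markets, therefore, every deterministic strategy-proof rule leaves a constant expected share of agents with Rawlsian envy (Corollary~\ref{cor:sp}).

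The proof does not construct a manipulation. Rawlsian equity forces most agents to receive nearly the same rank, and this rank is large. Our key step is an inequality that holds for every deterministic rule: in a uniform market, ranks can be nearly equalized only if most agents can reach a constant fraction of all objects by changing their own reports (Proposition~\ref{prop:key}). The set of objects that an agent can reach is independent of her preferences. If it is large, it is likely to contain one of her favorites.

We then turn from typical profiles to worst-case profiles, where we obtain sharp constants. Every strategy-proof rule, even a random one, has a profile at which the expected fraction of pairs with Rawlsian envy is at least $1/2-o(1)$. A lottery that ignores the reports never exceeds $1/2$ (Theorem~\ref{thm:lottery}). Efficiency costs more: at some profiles, every Pareto efficient allocation has Rawlsian envy in all but $O(n^{3/2}\log n)$ pairs, and the exponent $3/2$ cannot be lowered (Theorem~\ref{thm:efficiency}).

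In one direction the impossibility cannot be strengthened. \citet{eey} ask whether a Rawlsian equitable rule can avoid obvious manipulations in the sense of \citet{tm}. For $n\ge3$, we construct such a rule for every tie-breaking profile. Deferred acceptance is itself such a rule exactly when one agent heads all the tie-breaking orders (Proposition~\ref{prop:nom}).

The closest work on incentives under Rawlsian equity, apart from \citet{eey}, is \citet{papai}. She extends their deferred acceptance rule to capacities and incomplete lists. She shows that an agent may need a long report to reach an object, and that the extended rule is obviously manipulable for some tie-breakers. \citet{eguchi} proves an impossibility for priorities that reward a high rank instead of a low one, and \citet{dp} show that a leximin version of Rawlsian assignment is not strategy-proof. These results establish that manipulations exist or describe their form. Ours bound the number of agents who have one, for all Rawlsian equitable rules at once.

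Our question is also that of the quantitative Gibbard--Satterthwaite theorems of \citet{fkkn}, \citet{ikm}, and \citet{mr}. They give inverse-polynomial lower bounds on the probability of manipulation in voting, whereas here the probability tends to one for a randomly chosen individual. In matching, \citet{im}, \citet{kp}, and \citet{akl} give conditions under which few participants can manipulate a stable rule. In balanced uniform markets, the receiving side of deferred acceptance can gain substantially by truncating its lists \citep{cs}, but the proposing side is fully protected. Under Rawlsian equity no constant share of the agents can be protected, although truncation is not available.

Several of our ingredients are borrowed. Option sets go back to \citet{barbera}, the coupon-collector analysis of deferred acceptance to \citet{wilson}, and the variance formula that we use to \citet{hoeffding}. Deferred acceptance with Rawlsian priorities is essentially Robin Hood hashing \citep{clm}, whose ranks are known to be tightly concentrated under random probing \citep{pv}. Lemmas~\ref{lem:window} and~\ref{lem:level} are crude estimates in that spirit, proved here in a form that covers all nearly equitable allocations. The obstacle that Proposition~\ref{prop:key} overcomes is the kind of correlation familiar from hat-guessing puzzles, which \citet{aggarwal} use to design truthful auctions.

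\section{The model}

\subsection{Preliminaries}

There is a set $N$ of $n\ge2$ agents and a set $O$ of $n$ objects. Agent $i$ has a strict ordering $P_i$ of $O$. We write $P_i(k)$ for her $k$th choice and $\rank(P_i,o)$ for the position of object $o$, so rank $1$ is best. An \textbf{allocation} is a bijection $\mu:N\to O$, and the rank of agent $i$ under $\mu$ is $\rank(P_i,\mu(i))$. A \textbf{rule} $\phi$ selects an allocation $\phi(P)$ at each profile $P=(P_i)_{i\in N}$. Rules are deterministic unless we call them random. An allocation is \textbf{Pareto efficient} if no other allocation is weakly preferred by every agent.

A \textbf{tie-breaking profile} $\pi$ gives each object $o$ a strict order $\pi_o$ of the agents. It is arbitrary, but it does not depend on $P$. Agent $i$ has \textbf{priority} over agent $j$ for $o$ at $P$ if $\rank(P_i,o)>\rank(P_j,o)$, or if these ranks are equal and $i$ precedes $j$ in $\pi_o$.

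\begin{definition}[Rawlsian equity]
Agent $i$ \textbf{Rawlsian envies} agent $j$ under $\mu$ if she prefers $\mu(j)$ to $\mu(i)$ and has priority over $j$ for $\mu(j)$. An agent is \textbf{content} if she Rawlsian envies nobody. An allocation is \textbf{Rawlsian equitable} if all agents are content, and a rule is Rawlsian equitable if it always selects such an allocation.
\end{definition}

If $i$ Rawlsian envies $j$, then $i$ has a strictly larger rank than $j$ under $\mu$. Thus Rawlsian envy is never mutual, and some agent is always content.

Rawlsian equitable allocations are the stable allocations for the priorities above \citep{eey}. Let $\da$ be the rule that runs agent-proposing deferred acceptance with these priorities. We use three standard facts about that algorithm, valid for any strict priorities. Its outcome is stable, and every agent weakly prefers it to every stable allocation \citep{gs}. The outcome is the same if proposals are made one at a time, in any order \citep{mw}. Finally, at the outcome some object is \textbf{underdemanded}, meaning that nobody prefers it to her assignment \citep[Section~3.3]{eey}.

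\subsection{Manipulation in uniform markets}

Fix a rule $\phi$. The \textbf{option set} of agent $i$ is
\[
A_i(P_{-i})=\{\phi_i(P_i',P_{-i}) : P_i' \text{ is an ordering of } O\},
\]
and its \textbf{density} is $p_i=|A_i(P_{-i})|/n$. Her truthful rank and her best attainable rank are
\[
r_i=\rank(P_i,\phi_i(P)),\qquad r_i^*=\min_{o\in A_i(P_{-i})}\rank(P_i,o).
\]
She \textbf{can manipulate} at $P$ if $r_i^*<r_i$. The rule is \textbf{strategy-proof} if nobody can manipulate at any profile.

In the \textbf{uniform market}, the orderings $P_i$ are independent and uniformly distributed. Let $I$ be a uniformly random agent, independent of $P$. The probability that $I$ has a property is then the expected share of agents who have it.

\begin{definition}[Envy rate]
The \textbf{envy rate} of $\phi$ is the probability, in the uniform market, that $I$ is not content under $\phi(P)$.
\end{definition}

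All constants, including those in $O(\cdot)$, are absolute. They do not depend on $n$, $\pi$, or $\phi$, and we have not optimized them. Proofs not given in the text appear in the Appendix.

\section{Results}

\subsection{Incentives}

In a large uniform market, every Rawlsian equitable rule assigns a typical agent a much worse rank than she could obtain by misreporting.

\begin{theorem}[Almost everyone can manipulate]\label{thm:main}
There is a constant $C$ such that, for every $n\ge2$, every tie-breaking profile, and every Rawlsian equitable rule, the following hold in the uniform market.
\begin{enumerate}
\item[(i)] $\Pr[r_I^*>K]\le 80/\sqrt K$ for every positive integer $K$.
\item[(ii)] $\Pr[r_I\le (\ln n)/20]\le C/\ln n$.
\item[(iii)] $\Pr[I\text{ can manipulate}]\ge 1-C/\sqrt{\ln n}$.
\end{enumerate}
\end{theorem}

This is the case $\varepsilon=0$ of a statement about all rules.

\begin{theorem}[Trade-off between envy and manipulation]\label{thm:tradeoff}
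There is a constant $C$ with the following property. Fix $n\ge2$ and a tie-breaking profile, let $\phi$ be a rule with envy rate $\varepsilon$, and put $\lambda=-\ln\max\{\varepsilon,1/n\}$. Then the following hold in the uniform market.
\begin{enumerate}
\item[(i)] $\Pr[r_I^*>K]\le 80/\sqrt K+10\varepsilon$ for every positive integer $K$.
\item[(ii)] $\Pr[r_I\le \lambda/20]\le C/\lambda$.
\item[(iii)] $\Pr[I\text{ can manipulate}]\ge 1-C/\sqrt{\lambda}$.
\end{enumerate}
\end{theorem}

If $I$ is unable to manipulate with probability at least $\alpha$, then part (iii) gives $\max\{\varepsilon,1/n\}\ge e^{-C^2/\alpha^2}$. We obtain the following.

\begin{corollary}[Envy under strategy-proofness]\label{cor:sp}
For every $\alpha\in(0,1]$ there is $c>0$ such that, for all $n>1/c$ and every tie-breaking profile, the following holds. If an expected share of at least $\alpha$ of the agents cannot manipulate a rule in the uniform market, then its envy rate is at least $c$. With $\alpha=1$, this applies to every strategy-proof rule.
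\end{corollary}

The direction of the priorities matters. If priority goes instead to the agent who ranks an object higher, immediate acceptance respects the priorities. It assigns an expected share of at least $1-1/e$ of the agents their first choice, and those agents cannot manipulate.

The main step toward Theorem~\ref{thm:tradeoff} makes no reference to equity. Suppose that a rule places most agents in a narrow range of ranks, which it may choose after seeing the reports. We show that few agents can then have small option sets.

\begin{proposition}[Equal ranks require large option sets]\label{prop:key}
Let $\phi$ be any rule. For each profile $P$, let $W(P)$ be any set of at most $\Delta$ ranks. Then, in the uniform market, for every $p>0$,
\[
\Pr[p_I\le p]\ \le\ 4\Delta p+2\Pr[r_I\notin W(P)].
\]
\end{proposition}

To give many agents rank $k$, the rule needs $P_i(k)\in A_i(P_{-i})$ for many $i$. With small option sets each of these events is unlikely, but the events can be perfectly correlated. For instance, label the objects by residues modulo some integer. Let the set of agent $i$ consist of the objects whose label, added to the labels of the others' $k$th choices, gives zero. Then either every agent finds her $k$th choice in her set or nobody does. The proof shows that such correlation is scarce: its total over all $n$ ranks is of the same order as what this example achieves at a single rank.

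\begin{proof}
\emph{Step 1: one ordering.} Let $x$ be a uniformly random ordering of $O$, and let $h$ be a real function of $x$. Define
\[
\hat h(k,o)=\E[h(x)\mid x(k)=o]-\E[h(x)],\qquad \|\hat h\|^2=\sum_{k,o}\hat h(k,o)^2 .
\]
The $n\times n$ matrix $\hat h$ has zero row sums and zero column sums. Put $H(x)=\sum_k\hat h(k,x(k))$. Then $\E[hH]=\|\hat h\|^2/n$. Since $\sum_{k'\ne k,\,o'\ne o}\hat h(k',o')=\hat h(k,o)$, we also have Hoeffding's formula
\[
\E[H^2]=\frac{\|\hat h\|^2}{n}+\frac{\|\hat h\|^2}{n(n-1)}=\frac{\|\hat h\|^2}{n-1}.
\]
The Cauchy--Schwarz inequality $\E[hH]^2\le\E[h^2]\,\E[H^2]$ now gives
\begin{equation}\label{eq:bessel}
\|\hat h\|^2\le\frac{n^2}{n-1}\,\E[h^2].
\end{equation}

\emph{Step 2: two agents.} Define
\[
\xi_i(o,P_{-i})=\mathbf 1[p_i\le p]\,\bigl(\mathbf 1[o\in A_i(P_{-i})]-p_i\bigr),
\qquad X_{ik}=\xi_i(P_i(k),P_{-i}).
\]
Note that $\sum_o\xi_i(o,P_{-i})=0$ for every $P_{-i}$. Let $v_i=\E\sum_o\xi_i(o,P_{-i})^2$, so that
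\begin{equation}\label{eq:diag}
\sum_k\E[X_{ik}^2]=v_i\le np\,\Pr[p_i\le p].
\end{equation}
We claim that, for $i\ne j$,
\begin{equation}\label{eq:pair}
\sum_k\E[X_{ik}X_{jk}]\le\frac{v_i+v_j}{2(n-1)}.
\end{equation}

Condition on the preferences of the other $n-2$ agents, and write $x=P_i$ and $y=P_j$. Then $\xi_i(a,P_{-i})$ is a function $f_a(y)$, and $\xi_j(b,P_{-j})$ is a function $g_b(x)$. Because $x$ and $y$ are independent,
\[
\E[X_{ik}X_{jk}]=\frac1{n^2}\sum_{a,b\in O}\E[f_a(y)\mid y(k)=b]\;\E[g_b(x)\mid x(k)=a].
\]
Subtracting $\E[g_b]$ from the second factor does not change the sum, since $\sum_a f_a\equiv0$. Subtracting $\E[f_a]$ from the first factor then does not change it either, since $\sum_b g_b\equiv0$. Hence
\begin{align*}
\sum_k\E[X_{ik}X_{jk}]
&=\frac1{n^2}\sum_{k,a,b}\hat f_a(k,b)\,\hat g_b(k,a)
\le\frac1{2n^2}\Bigl(\sum_a\|\hat f_a\|^2+\sum_b\|\hat g_b\|^2\Bigr)\\
&\le\frac1{2(n-1)}\Bigl(\sum_a\E[f_a^2]+\sum_b\E[g_b^2]\Bigr),
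\end{align*}
where the last inequality is \eqref{eq:bessel}. Averaging over the other agents' preferences proves \eqref{eq:pair}.

\emph{Step 3: all agents.} Put $X_k=\sum_iX_{ik}$ and $\sigma=\Pr[p_I\le p]$. By \eqref{eq:diag} and \eqref{eq:pair},
\[
\E\sum_kX_k^2\le2\sum_iv_i\le2n^2p\sigma .
\]
If $r_i=k$, then $P_i(k)\in A_i(P_{-i})$. So at most $X_k+np$ agents have both $p_i\le p$ and $r_i=k$. Summing over $k\in W(P)$ and using Cauchy--Schwarz, at most
\[
\Bigl(\Delta\sum_kX_k^2\Bigr)^{1/2}+\Delta np
\]
agents have both $p_i\le p$ and $r_i\in W(P)$. Take expectations, apply Jensen's inequality, and divide by $n$ to get
\[
\sigma-\Pr[r_I\notin W(P)]\le\sqrt{2\Delta p\sigma}+\Delta p\le\frac\sigma2+2\Delta p .
\]
Rearranging completes the proof.
\end{proof}

Equity enters through two lemmas. The first says that nearly equitable allocations nearly equalize ranks, and the second says that those ranks are large. The \textbf{median rank} of an allocation is the least $m$ such that at least $n/2$ agents have rank at most $m$.

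\begin{lemma}[Ranks are close together]\label{lem:window}
In the uniform market, the following holds with probability at least $1-n^{-1/2}$. Let $\mu$ be any allocation whose set $U$ of content agents has $|U|\ge3n/4$, and let $m$ be its median rank. Then
\[
\sum_{i\in U}\max\{\rank(P_i,\mu(i))-m,\,0\}\le10n,
\]
and, for each integer $d\ge1$, at most $20n/d$ agents have rank at most $m-d$.
\end{lemma}

\begin{lemma}[Ranks are large]\label{lem:level}
There is a constant $\gamma_0\in(0,1/16]$ such that, whenever $1/n\le\gamma\le\gamma_0$, the following holds in the uniform market with probability at least $1-\sqrt\gamma$. Every allocation $\mu$ whose set $U$ of content agents has $|U|\ge(1-\gamma)n$ satisfies
\[
\sum_{i\in U}\rank(P_i,\mu(i))>\frac n6\ln\frac1\gamma .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Let $U$ be the set of content agents under $\phi(P)$, and let $m$ be the median rank.

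(i) We first show that, for every $p>0$,
\begin{equation}\label{eq:density}
\Pr[p_I\le p]\le80\sqrt p+10\varepsilon .
\end{equation}
Option sets are nonempty, so we may assume that $1/n\le p\le1$. Let $d=\lceil p^{-1/2}\rceil\le2p^{-1/2}$, and let $W(P)$ consist of the ranks $k$ with $|k-m|<d$. By Markov's inequality, $\Pr[|U|<3n/4]\le4\varepsilon$. If $|U|\ge3n/4$ and the event of Lemma~\ref{lem:window} occurs, then at most $30n/d$ content agents have a rank outside $W(P)$. Therefore
\[
\Pr[r_I\notin W(P)]\le\frac{30}d+\varepsilon+4\varepsilon+n^{-1/2}\le31\sqrt p+5\varepsilon .
\]
Proposition~\ref{prop:key} with $\Delta=2d$ gives $\Pr[p_I\le p]\le16\sqrt p+62\sqrt p+10\varepsilon$, which proves \eqref{eq:density}.

Given $P_{-i}$, the ordering $P_i$ is uniform. Its first $K$ entries thus miss the option set with probability at most $(1-p_i)^K\le e^{-Kp_i}$. By \eqref{eq:density},
\[
\Pr[r_I^*>K]\le\E[e^{-Kp_I}]=\int_0^\infty Ke^{-Kp}\Pr[p_I\le p]\,dp\le\frac{80\,\Gamma(3/2)}{\sqrt K}+10\varepsilon,
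\]
and $\Gamma(3/2)<1$.

(ii) By enlarging $C$, we may assume here and in (iii) that $\lambda$ exceeds any given constant. Put $\gamma=e^{-\lambda/2}$, so that $n^{-1/2}\le\gamma\le\gamma_0$ and $\varepsilon\le\gamma^2$. By Markov's inequality, $\Pr[|U|<(1-\gamma)n]\le\gamma$. Outside an event of probability at most $\gamma+n^{-1/2}+\sqrt\gamma\le3e^{-\lambda/4}$, both lemmas therefore apply to $\phi(P)$, and
\[
\frac{n\lambda}{12}<\sum_{i\in U}r_i\le n(m+10).
\]
With $d=\lceil\lambda/60\rceil$ and $\lambda$ large, this implies $\lambda/20\le m-d$. By Lemma~\ref{lem:window}, at most $1200n/\lambda$ agents then have rank at most $\lambda/20$. Hence $\Pr[r_I\le\lambda/20]\le1200/\lambda+3e^{-\lambda/4}$.

(iii) If $I$ cannot manipulate, then either $r_I\le\lambda/20$ or $r_I^*>\lfloor\lambda/20\rfloor$. Apply (ii) to the first event and (i) to the second, using $\varepsilon\le e^{-\lambda}$.
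\end{proof}

The order $\ln n$ in Theorem~\ref{thm:main}(ii) cannot be raised. Run $\da$ one proposal at a time, revealing preferences only as they are needed. While $v$ objects have received no proposal, the next proposal goes to one of them with probability at least $v/n$. As in \citet{wilson}, it follows that $\E[r_I]\le1+\ln n$.

\subsection{Lotteries}

Randomization is the usual remedy when fairness and incentives conflict. A \textbf{random rule} selects a lottery over allocations at each profile. It is strategy-proof if, for every profile, agent, and $k$, no misreport raises the agent's probability of receiving one of her top $k$ objects. For deterministic rules this agrees with the earlier definition.

Let $\env(P,\mu)$ be the number of pairs of agents in which one Rawlsian envies the other. It lies between $0$ and $\binom n2$. Judged by the worst-case expectation of this number, a strategy-proof rule gains asymptotically nothing from reading the reports.

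\begin{theorem}[Worst-case cost of strategy-proofness]\label{thm:lottery}
Fix any tie-breaking profile. Every strategy-proof random rule $\phi$ has a profile $P$ at which
\[
\E[\env(P,\phi(P))]\ge\frac12\binom n2-O\bigl(n^{3/2}\sqrt{\ln n}\bigr).
\]
Under the strategy-proof rule that always draws a uniformly random allocation, this expectation is at most $\frac12\binom n2$ at every profile.
\end{theorem}

The lower bound comes from markets in which the objects form blocks. All agents rank the blocks in the same order, and each ranks the objects within a block at random. Equity calls for giving each object to an agent who ranks it at the bottom of its block. Strategy-proofness forces the holder to rank it, on average, no lower than the middle. About half of the agents assigned to later blocks then have priority over her.

\subsection{Efficiency}

In the same markets, Pareto efficiency forces most holders to rank their objects near the top of the block. Nearly all agents assigned to later blocks then have priority over them.

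\begin{theorem}[Worst-case cost of efficiency]\label{thm:efficiency}
Fix any tie-breaking profile. There is a profile $P$ at which every Pareto efficient allocation $\mu$ satisfies
\[
\env(P,\mu)\ge\binom n2-O\bigl(n^{3/2}\ln n\bigr).
\]
At every profile $P$, some Pareto efficient allocation $\mu$ satisfies
\[
\env(P,\mu)\le\binom n2-\frac{2\sqrt2}3\,n^{3/2}+\frac{3n}2 .
\]
\end{theorem}

The first bound applies to the Rawlsian efficient allocation of \citet{eey}, which is Pareto efficient by definition. More generally, any weakening of Rawlsian equity that is compatible with efficiency at every profile must sometimes permit Rawlsian envy in almost every pair. The lower bounds in Theorems~\ref{thm:lottery} and~\ref{thm:efficiency} count only envy based on strictly unequal ranks, so they owe nothing to tie-breaking.

\subsection{Obvious manipulations}

Call an object \textbf{possible} under a report of agent $i$ if the rule assigns it to her for some reports of the others. Following \citet{tm}, a misreport is an \textbf{obvious manipulation} if, by her true preferences, it has a better best possible object or a better worst possible object than the truthful report. Theorem~\ref{thm:main} has no counterpart for such manipulations.

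\begin{proposition}[Avoiding obvious manipulations]\label{prop:nom}
Let $n\ge3$. For every tie-breaking profile, some Rawlsian equitable rule has no obvious manipulation. The rule $\da$ has no obvious manipulation if and only if the same agent is first in every tie-breaking order.
\end{proposition}

\begin{proof}
Let agent $i$ report $o_1\succ\dots\succ o_n$. We claim that under $\da$ the objects $o_1,\dots,o_{n-1}$ are possible, and that $o_n$ is possible exactly when $i$ is not first in $\pi_{o_{n-1}}$.

To make $i$ receive $o_k$, let the other agents rank $o_k$ last, and let them order the remaining objects by the $n-1$ cyclic shifts of one ordering. If $k=n$, give the shift that ends with $o_{n-1}$ to an agent who precedes $i$ in $\pi_{o_{n-1}}$. Suppose that $\da$ assigns $o_k$ to some $j\ne i$, and let $o=P_j(n-1)$. Since $j$ is content, the holder of $o$ ranks it in position $n-1$ or $n$. By construction, this holder must be $i$. If $k<n$, then $i$ prefers $o_k$ to her assignment, while $j$ prefers every other object to hers, so no object is underdemanded. If $k=n$, then $o=o_{n-1}$, and $j$ Rawlsian envies $i$ by the tie-breaking order. Both cases are contradictions, so $i$ receives $o_k$.

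Conversely, suppose that $i$ receives $o_n$. Then $o_n$ must be the underdemanded object, so no other agent receives her last choice. Since $i$ is content, the holder of $o_{n-1}$ ranks it in position $n-1$ and precedes $i$ in $\pi_{o_{n-1}}$. This proves the claim.

Suppose that one agent is first in every order. For any other agent, all objects are possible under all reports. For the first agent, the truthful report makes exactly her top $n-1$ objects possible, and any misreport also leaves $n-1$ objects possible. So nobody has an obvious manipulation.

If no agent is first in every order, some agent is first for an object $a$ but not for an object $b$. Take a third object $z$, and let her true ordering end with $b\succ z$. Then $z$ is possible under the truth, but not under a report that ends with $a\succ z$. That report is an obvious manipulation.

Finally, consider the rule that gives everyone her last choice when the last choices are all distinct, and follows $\da$ otherwise. It is Rawlsian equitable, because an agent who envies an object does not rank it last. At the profiles constructed above, at least two agents share a last choice, so $o_1,\dots,o_{n-1}$ remain possible. The object $o_n$ is possible as well. All objects are thus possible under all reports, and no manipulation is obvious.
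\end{proof}

\section{Conclusion}

In large uniform markets, no choice among deterministic Rawlsian equitable rules protects more than a vanishing share of agents from the incentive to misreport. The cause is the equality of ranks that the axiom produces, and Proposition~\ref{prop:key} applies to any other criterion that produces it. At worst-case profiles, the unavoidable fraction of pairs with Rawlsian envy tends to one half under strategy-proof random rules and to one under Pareto efficiency.

Our manipulations are those of the definition of strategy-proofness, so they may depend on the others' reports. We do not show that an uninformed agent can find them, and our constants are too large to give guidance at realistic market sizes. Three questions remain open. Can almost every agent obtain her \emph{first} choice under every Rawlsian equitable rule in a large uniform market? What is the smallest limiting envy rate of a strategy-proof rule? Can a deterministic strategy-proof rule attain the fraction one half in Theorem~\ref{thm:lottery}?

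\clearpage
\appendix

\section*{Appendix: Omitted proofs}

We use the following estimate twice. Let $G_1,\dots,G_K$ be independent nonnegative integer random variables, and suppose that $\tau_k>0$ and $\Pr[G_k\ge g]\le e^{-\tau_kg}$ for all integers $g\ge0$. Each $\tau_kG_k$ is then stochastically dominated by an exponential variable with mean one, so $\E[e^{\tau_kG_k/2}]\le2$. Markov's inequality gives
\begin{equation}\label{eq:chernoff}
\Pr\Bigl[\sum_{k=1}^K\tau_kG_k>z\Bigr]\le2^Ke^{-z/2}.
\end{equation}

\subsection*{Proof of Lemma~\ref{lem:window}}

\begin{proof}
Fix $t\in\{1,\dots,n\}$ and a nonempty set $T\subseteq O$, and put $\tau=|T|/n$. Let $G_i$ be the largest $g\in\{0,\dots,n-t\}$ such that none of $P_i(t+1),\dots,P_i(t+g)$ belongs to $T$. These variables are independent, and $\Pr[G_i\ge g]\le(1-\tau)^g$. By \eqref{eq:chernoff}, $\sum_iG_i\le4n/\tau$ except with probability $2^ne^{-2n}$. This inequality therefore holds for all $t$ and $T$ at once, except with probability at most $n(4/e^2)^n\le n^{-1/2}$. Assume that it does.

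Given $\mu$, write $\rho_i=\rank(P_i,\mu(i))$, and let $n_t$ be the number of agents with $\rho_i\le t$. Suppose that $n_t>0$, and let $T$ be the set of objects that these agents hold. A content agent $i$ has no object of $T$ in positions $t+1,\dots,\rho_i-1$, because she would Rawlsian envy its holder. Hence $\rho_i-t\le G_i+1$, and
\begin{equation}\label{eq:excess}
\sum_{i\in U}\max\{\rho_i-t,0\}\le\frac{4n^2}{n_t}+n\le\frac{5n^2}{n_t}.
\end{equation}
Taking $t=m$ proves the first assertion, since $n_m\ge n/2$.

More than $n/2$ agents have $\rho_i\ge m$, so at least $n/4$ content agents do. If $n_{m-d}>0$, then \eqref{eq:excess} with $t=m-d$ gives $nd/4\le5n^2/n_{m-d}$. Thus $n_{m-d}\le20n/d$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:level}}

\begin{proof}
Put $\ell=\frac16\ln(1/\gamma)\le\frac16\ln n$. We take $\gamma_0$ small, so $n\ge1/\gamma_0$ is large.

For $U\subseteq N$ and $V\subseteq O$ with $|U|=|V|\ge(1-\gamma)n$, consider deferred acceptance in the submarket $(U,V)$. Ranks and priorities are still those computed from the full orderings. Call $(U,V)$ \emph{bad} if the outcome gives every agent of $U$ a rank of at most $n/2$ and these ranks sum to at most $\ell n$.

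Suppose that an allocation $\mu$, with set $U$ of content agents, violates the conclusion of the lemma. We show that $(U,\mu(U))$ is bad. If some $i\in U$ had rank above $n/2$, each object in a position $k\in(n/4,n/2]$ of her ordering would be held by an agent of rank at least $k$. At least $n/4-1-\gamma n\ge n/8$ of these holders would be in $U$. Their ranks alone would sum to at least $n^2/32>\ell n$, a contradiction. So all ranks in $U$ are at most $n/2$. The restriction of $\mu$ to $U$ is stable in the submarket $(U,\mu(U))$, and deferred acceptance weakly improves on it for every agent. The pair is therefore bad.

Now fix $(U,V)$, and run deferred acceptance while revealing the preferences. At each step, take the first agent of $U$, in a fixed order, whom no object holds, and reveal the next entry of her ordering. If that entry is in $V$, she proposes to it. The object's decision depends only on $\pi$ and on positions already revealed. The total number of steps equals the sum of the final ranks, and by the end every object of $V$ has appeared. Abort the process if it is about to reveal a position above $n/2$.

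Let $w=\lfloor n/2\rfloor$, so that $n/3\le w\le|V|$. Suppose that $v\le w$ objects of $V$ have not yet appeared. The next entry is uniform over more than $w$ objects, so it is one of these $v$ with conditional probability at most $v/w$. Let $T_v$ be the number of steps needed to go from $v$ such objects to $v-1$, with $T_v=\infty$ if the process is aborted first. Given the past, $T_v$ stochastically dominates a geometric variable with success probability $v/w$. Hence, for a positive integer $h$,
\[
\E\bigl[e^{-hT_v/w}\mid\text{past}\bigr]\le\frac{v/w}{v/w+e^{h/w}-1}\le\frac v{v+h}.
\]
If $(U,V)$ is bad, then $\sum_{v=1}^wT_v\le\ell n$. By Markov's inequality,
\[
\Pr[(U,V)\text{ is bad}]\le e^{h\ell n/w}\prod_{v=1}^w\frac v{v+h}
=e^{h\ell n/w}\binom{w+h}{h}^{-1}\le\Bigl(e^{3\ell}\,\frac{3h}n\Bigr)^h .
\]
Take $h=6\lceil\gamma n\rceil\le12\gamma n$. Since $e^{3\ell}=\gamma^{-1/2}$, the bound is at most $(36\sqrt\gamma)^{6\gamma n}$ for small $\gamma_0$.

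There are at most $\bigl(\sum_{k\le\gamma n}\binom nk\bigr)^2\le(e/\gamma)^{2\gamma n}$ pairs $(U,V)$. Some pair is therefore bad with probability at most $(36^6e^2\gamma)^{\gamma n}$. This is at most $\sqrt\gamma$ for small $\gamma_0$, because $\gamma n\ge1$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:lottery}}

In this proof and the next, the lower bounds need only be shown for large $n$. Given an integer $s$ with $2\le s\le n/2$, put $q=\lfloor n/s\rfloor$. Split $O$ into blocks $B_1,\dots,B_q$ of size $s$ and a possibly empty remainder $B_{q+1}$. In the \textbf{block market}, every agent ranks the blocks in this order, and the orders within blocks are uniform and independent across agents and blocks.

Let $x_i(o)$ be the position of $o$ within its block for agent $i$. For an allocation $\mu$, let $y_\mu(o)$ be this position for the holder of $o$, and define
\[
D_c(\mu)=\sum_{o\in B_c}\Bigl(1-\frac{y_\mu(o)}s\Bigr),\qquad c=1,\dots,q.
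\]
Since $sq\ge n-s$, we have
\begin{equation}\label{eq:weights}
\sum_{c=1}^q(n-cs)\ge\frac{sq(q-1)}2\ge\frac{n^2}{2s}-\frac{3n}2 .
\end{equation}

\begin{lemma}[Envy in the block market]\label{lem:block}
In the block market, with probability at least $1-n^{-n}$, every allocation $\mu$ satisfies
\[
\env(P,\mu)\ge\sum_{c=1}^q(n-cs)\,D_c(\mu)-5n^{3/2}\sqrt{\ln n}.
\]
\end{lemma}

\begin{proof}
Fix maps $\beta:N\to\{1,\dots,q+1\}$ and $y:O\to\{1,\dots,s\}$, and let
\[
Z(\beta,y)=\sum_{i\in N}\ \sum_{c<\beta(i)}\ \sum_{o\in B_c}\mathbf 1[x_i(o)>y(o)].
\]
Its mean is $\sum_{c\le q}|\{i:\beta(i)>c\}|\sum_{o\in B_c}(1-y(o)/s)$. Reveal the $n^2$ entries of the profile one at a time. The continuations after two possible values of an entry can be coupled by exchanging two objects in one agent's block, which changes $Z$ by at most $2$. The Doob martingale of $Z$ thus has increments of absolute value at most $2$. By the Azuma--Hoeffding inequality, $Z$ falls below its mean by more than $t$ with probability at most $e^{-t^2/(8n^2)}$. For $t=5n^{3/2}\sqrt{\ln n}$, this is at most $n^{-3n}$. There are at most $n^{2n}$ pairs $(\beta,y)$, so with probability at least $1-n^{-n}$ no pair has such a shortfall.

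Given $\mu$, let $\beta(i)$ be the index of the block containing $\mu(i)$, and let $y=y_\mu$. Each nonzero term of $Z(\beta,y)$ records that $i$ Rawlsian envies the holder of $o$, so $\env(P,\mu)\ge Z(\beta,y)$. Exactly $n-cs$ agents have $\beta(i)>c$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of the theorem]
Draw $P$ from the block market with $s=\lceil\sqrt n\rceil$, and draw $\mu$ from $\phi(P)$. Let $\beta(i)$ be the index of the block containing $\mu(i)$. Fix an agent $i$, a block $c\le q$, and $k\le s$. The probability that $i$ receives one of her top $(c-1)s+k$ objects is
\[
\Pr[\beta(i)<c]+\Pr[\beta(i)=c,\ x_i(\mu(i))\le k].
\]
Suppose that she instead reports an independent copy of $P_i$. Her assignment keeps its distribution but becomes independent of $P_i$, so this probability becomes
\[
\Pr[\beta(i)<c]+\frac ks\Pr[\beta(i)=c].
\]
By strategy-proofness, the first expression is at least the second. Summing over $i$, the expected number of objects $o\in B_c$ with $y_\mu(o)\le k$ is at least $k$. Summing over $k=1,\dots,s-1$ and dividing by $s$ gives $\E[D_c(\mu)]\ge(s-1)/2$.

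The right-hand side in Lemma~\ref{lem:block} never exceeds $n^2$, so the exceptional event costs at most $n^{2-n}\le1$ in expectation. By \eqref{eq:weights},
\[
\E[\env(P,\mu)]\ge\frac{s-1}2\Bigl(\frac{n^2}{2s}-\frac{3n}2\Bigr)-5n^{3/2}\sqrt{\ln n}-1
=\frac{n^2}4-O\bigl(n^{3/2}\sqrt{\ln n}\bigr).
\]
At some profile the conditional expectation is at least this average, which proves the lower bound.

For the upper bound, fix any profile and two agents $i$ and $j$, and draw $\mu$ uniformly. Rawlsian envy between them over an object $o$ arises when the one with lower priority holds $o$ and the other holds something she likes less. This has probability
\[
\frac{n-\max\{\rank(P_i,o),\rank(P_j,o)\}}{n(n-1)}\le\frac{n-\rank(P_i,o)}{n(n-1)}.
\]
The right-hand side sums to $1/2$ over all objects.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:efficiency}}

\begin{proof}
Draw $P$ from the block market with $s=\lceil\sqrt n\ln n\rceil$. Fix $c\le q$, an integer $K\le s$, distinct agents $j_1,\dots,j_K$, and distinct objects $o_1,\dots,o_K\in B_c$. Let
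\[
G_k=\min_{h\le k}x_{j_k}(o_h)-1 .
\]
These variables are independent, and $\Pr[G_k\ge g]\le(1-k/s)^g$. By \eqref{eq:chernoff}, the inequality
\begin{equation}\label{eq:prefix}
\sum_{k=1}^KkG_k\le12Ks\ln n
\end{equation}
fails with probability at most $2^Kn^{-6K}$. Over all choices of the block, $K$, the agents, and the objects, the total failure probability is at most $n\sum_{K\ge1}(2n^{-4})^K=O(n^{-3})$. We may therefore fix a profile at which \eqref{eq:prefix} always holds and the conclusion of Lemma~\ref{lem:block} holds too.

Let $\mu$ be Pareto efficient at this profile. There is no cycle of agents each of whom prefers the next one's object to her own. So the holders of $B_c$ can be numbered $j_1,\dots,j_s$, with objects $o_k=\mu(j_k)$, in such a way that $j_k$ prefers $o_k$ to each of $o_1,\dots,o_{k-1}$. Then $y_\mu(o_k)=G_k+1$. Write $S_K$ for the left-hand side of \eqref{eq:prefix}. Summation by parts gives
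\[
\sum_{k=1}^sG_k=\frac{S_s}s+\sum_{K=1}^{s-1}\frac{S_K}{K(K+1)}\le12s(1+\ln s)\ln n .
\]
Hence $D_c(\mu)\ge s-O(\ln^2n)$ for every $c\le q$. By Lemma~\ref{lem:block} and \eqref{eq:weights},
\[
\env(P,\mu)\ge\frac{n^2}2-O\Bigl(ns+\frac{n^2\ln^2n}s+n^{3/2}\sqrt{\ln n}\Bigr)=\frac{n^2}2-O\bigl(n^{3/2}\ln n\bigr).
\]

For the second assertion, fix any profile and run the adaptive form of immediate acceptance (see \citealp{dur}) with the Rawlsian priorities. In each round, every remaining agent applies to her favorite remaining object. Each object with an applicant is permanently assigned to its applicant of highest priority. Every agent receives her favorite among the objects left in the round in which she is assigned, so the outcome is Pareto efficient.

Consider a round with $u$ remaining agents in which $d$ objects are assigned. No winner envies any of these $u$ agents, and no loser has priority over the winner of the object to which she applied. The round thus yields
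\[
\binom d2+u-d=\frac{d^2}2+u-\frac{3d}2\ge d\Bigl(\sqrt{2u}-\frac32\Bigr)
\]
pairs without Rawlsian envy. Each such pair contains a winner of the round, so no pair is counted in two rounds. In total, the number of pairs without Rawlsian envy is at least
\[
\sum_{u=1}^n\Bigl(\sqrt{2u}-\frac32\Bigr)\ge\frac{2\sqrt2}3\,n^{3/2}-\frac{3n}2 . \qedhere
\]
\end{proof}

\end{document}
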